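# Short Bad Episodes and the Oscillation of the Regret in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a bandit, the regret of UCB divided by $\log T$ converges almost surely. We ask whether the same holds on MDPs for UCRL-PT, the algorithm of Boone & Gaujal (2023) that keeps bad episodes short with a performance test. It does not, even when the kernel is known and the rewards are noiseless. On a fixed MDP, the ratio can oscillate forever, by an arbitrarily large factor. The cause is the slack $\varepsilon_t$ of the test, and the threshold is sharp. If $\varepsilon_t\log t$ is bounded, the regret of exploration is bounded, but the regret oscillates on some MDP. If $\varepsilon_t\log t\to\infty$, the ratio converges, but the regret of exploration is linear. A data-dependent slack of order $1/\log t$ avoids both defects. It has bounded regret of exploration and converges to the smallest constant that any admissible episode rule can reach.

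## 1. Introduction and Motivation

Optimistic algorithms such as UCRL2 (Jaksch et al., 2010) hold a policy until some visit count doubles, because changing policy too often is costly (Ortner, 2010). Boone & Gaujal (2023) observed that the episodes spent on suboptimal policies then grow without bound. They measured this with the *regret of exploration* and proposed a remedy, the *performance test*. The test drops the current policy once its optimistic gain is $\varepsilon_t=\sqrt{\alpha\log(t)/t}$ below the best one. We call $\varepsilon_t$ the *slack*.

Their analysis takes place in a late regime where each non-optimal pair has been visited between $C^-\log t$ and $C^+\log t$ times (their Lemma 5). For UCB on a bandit, the two constants merge and the regret obeys a law of large numbers (Cowan & Katehakis, 2015; Fan & Glynn, 2022; Boone, 2023). The test removes the overshoot of the doubling trick, so one may expect such a law for UCRL-PT.

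In an MDP, however, the learner has to travel to what it wants to explore, and it collects samples on the way. Picture three suboptimal loops, where the road to each loop runs many times through the previous one. If each trip serves only a couple of laps, exploring loop 2 oversamples loop 1, which then stops being explored. This deprives loop 3 of its free samples. Loop 3 takes over and in turn silences loop 2. Two questions follow.

1. Does the regret of UCRL-PT, divided by $\log T$, converge along a run?
2. Which slacks make it converge, and are they compatible with a small regret of exploration?

Section 3 answers the first question in the negative. Section 4 locates the threshold at $\varepsilon_t\asymp1/\log t$ and gives a rule that has both properties. Complete proofs are in the appendices.

## 2. Episodic Learning with a Known Kernel

### 2.1. Markov Decision Processes

Let $M$ be a communicating MDP with $S$ states, pair space $\mathcal Z$ and kernel $P$. Rewards lie in $[0,R_{\max}]$ and have means $r$. As in Theorem 4 of Boone & Gaujal (2023), the kernel is known and the rewards are not. We do not require the kernel to be deterministic.

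For $h\in\mathbb R^{\mathcal S}$, set $(\partial h)(x,a):=h(x)-P(x,a)h$. An *invariant measure* is a vector $\mu\in\mathbb R_+^{\mathcal Z}$ orthogonal to every $\partial h$. The invariant probability measures form a polytope, which contains a point of full support. Its vertices are the stationary laws $\mu_\pi$ of the unichain deterministic policies (Puterman, 1994). The optimal gain is $g^*=\max_\pi\langle\mu_\pi,r\rangle$.

**Non-degeneracy.** We assume throughout that a single invariant probability measure $\mu^*$ is optimal, which is true for almost every $r$. Let $\mathcal Z_0$ be its support and $\mathcal S_0$ the corresponding states. We assume that $\mathcal Z_1:=\mathcal Z\setminus\mathcal Z_0$ is not empty. A unichain policy is *good* if $\mu_\pi=\mu^*$ and *bad* otherwise. Its *support* is that of $\mu_\pi$, and the support of a bad policy meets $\mathcal Z_1$. Let $\gamma>0$ be the least value of $g^*-\langle\mu_\pi,r\rangle$ over bad policies.

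**Gaps.** Every $h$ defines gaps $\Delta_h:=g^*-r+\partial h$. The optimal bias $h^*$ gives the Bellman gaps $\Delta^*\ge0$, which vanish on $\mathcal Z_0$.

### 2.2. Regrets

Let $Z_t=(X_t,A_t)$ be the pair played at time $t$, and let $N_t(z)$ count the plays of $z$ before $t$. Set
$$\mathrm{Reg}(T):=Tg^*-\sum_{t\le T}r(Z_t),\qquad \mathrm{GapReg}(T):=\sum_{t\le T}\Delta^*(Z_t).$$
Their expectations differ by at most $\mathrm{sp}(h^*)$. We use the second for single runs, since it removes the noise of optimal play. If $\tau_n$ is the $n$-th time at which a bad policy replaces a good one, the regret of exploration is
$$\mathrm{RegExp}(T):=\limsup_{n\to\infty}\mathbb E\Big[Tg^*-\sum_{t=\tau_n}^{\tau_n+T-1}r(Z_t)\Big].$$

### 2.3. Optimistic Algorithms

Fix $\kappa_1>0$ and $\kappa_2>1$. With $\hat r_t$ the empirical means, define
$$\ell_t:=\kappa_1\log(\kappa_2t),\qquad b_t(z):=\sqrt{\frac{\ell_t}{\max\{1,N_t(z)\}}},\qquad \tilde r_t:=\hat r_t+b_t .$$
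The optimistic gains are $\tilde g_t(\pi):=\langle\mu_\pi,\tilde r_t\rangle$ and $\tilde g_t^*:=\max_\pi\tilde g_t(\pi)$. At the start $t_k$ of episode $k$, the planner returns any unichain policy $\pi^k$ that is greedy for a solution of the Bellman equation of $(P,\tilde r_{t_k})$.[^1] We write $\pi_t$ for the policy in force at time $t$.

[^1]: If the optimal invariant measure is unique, every greedy policy is unichain. Otherwise, adding a vanishing reward on the support of one optimal vertex shows that a unichain greedy policy exists.

With $z=(X_t,\pi^k(X_t))$, consider three conditions for ending the episode:
$$N_t(z)-N_{t_k}(z)\ge2,\tag{L}$$
$$N_t(z)\ge\max\{1,2N_{t_k}(z)\},\tag{DT}$$
$$\tilde g_t(\pi^k)+\varepsilon_t\le\tilde g_t^*.\tag{PT}$$
An episode rule is *admissible* if it stops only when (L) holds, and always stops when (L) and (DT) both hold. The algorithm **PT($\varepsilon$)** stops exactly when (L) holds together with (PT) or (DT). Slacks are positive, may depend on the past, and tend to $0$. Conditions on them are meant almost surely. The choice $\varepsilon_t=\sqrt{\alpha\log(t)/t}$ gives the lazy UCRL-PT of Boone & Gaujal (2023, Algorithm 3).

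## 3. The Regret Constant

**Other works on single runs.** Boone & Gaujal (2025) obtain logarithmic regret of exploration beyond deterministic kernels with a count-based rule. Deterministic equivalents for visit counts are the stability condition of Lai & Wei (1982), which fails for some bandit algorithms (Praharaj & Khamaru, 2025). Boone (2025) attains the optimal constant for the *expected* regret with a different kind of algorithm. Here the confidence region is fixed, and we study what the episode rule does to the constant.

### 3.1. Definition and a Lower Bound

**Definition 1.** The *regret constant* of a run is $\lim_T\mathrm{GapReg}(T)/\ell_T$, when this limit exists.

On a bandit, the constant of UCB is the sum of the inverse gaps. In an MDP, Bellman gaps can vanish on $\mathcal Z_1$, and the right quantity is
$$\Phi(M):=\min\Big\{\sum_{z\in\mathcal Z_1}\frac1{\Delta_h(z)}\ :\ \Delta_h=0\text{ on }\mathcal Z_0,\ \Delta_h>0\text{ on }\mathcal Z_1\Big\}.$$
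The minimum is attained by a unique gap vector $\Delta^\circ$ (Lemma 2).

**Theorem 1.** *Under every admissible rule, almost surely, $\mathrm{GapReg}(T)=O(\ell_T)$ and $\liminf\mathrm{GapReg}(T)/\ell_T\ge\Phi(M)$. The ratio converges to $\Phi(M)$ if and only if $N_T(z)/\ell_T\to\Delta^\circ(z)^{-2}$ for all $z\in\mathcal Z_1$.*

### 3.2. UCRL-PT May Have No Regret Constant

Boone & Gaujal (2023) add condition (L) to ease their analysis. It turns out to be needed for logarithmic regret.

**Proposition 1.** *Take $\varepsilon_t=\sqrt{\alpha\log(t)/t}$ and remove (L). There is a non-degenerate deterministic MDP with three states and rewards in $\{0,1\}$ on which $\limsup\mathrm{Reg}(T)/T^{1/3}>0$.*

With (L) the regret is logarithmic, but it need not have a constant.

**Theorem 2.** *For every $\Gamma>1$, there are a non-degenerate MDP with noiseless rewards in $[0,1]$ and a number $a_0>0$ with the following property. For all $\kappa_1,\kappa_2$ and every slack such that $t\varepsilon_t\to\infty$ and $\limsup\varepsilon_t\ell_t\le a_0$, the algorithm PT($\varepsilon$) satisfies almost surely*
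$$\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\ \ge\ \Gamma\,\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\ >\ 0 .$$
*On this MDP, $\mathrm{Reg}=\mathrm{GapReg}$. Multiplying its rewards by $R$ replaces $a_0$ by $R^3a_0$.*

This covers lazy UCRL-PT for every $\alpha>0$.

*Sketch of the proof.* The MDP is the ring of three loops described in Section 1. In a balanced regime, each loop would get most of its samples from passing traffic, so trips would be rare. But the test abandons a loop as soon as its optimistic gain falls just below the optimal one. Some loop is therefore always about to become attractive again, and trips cannot be rare. This forces one loop to dominate. A dominant loop silences its predecessor, which releases its successor, and the dominance rotates forever. See Appendix B. □

## 4. A Performance Test with Logarithmic Slack

### 4.1. Convergence of the Regret

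One might expect that episodes must grow to infinity for travel to have no effect on the constant. In fact, a large enough finite length gives the constant *exactly*. Let $B:=\max\{R_{\max},1/\gamma\}$.

**Theorem 3.** *There is a finite $a_1(P,B)$, non-decreasing in $B$, such that if $\liminf\varepsilon_t\ell_t\ge a_1(P,B)$, then under PT($\varepsilon$), almost surely,*
$$\frac{\mathrm{GapReg}(T)}{\ell_T}\to\Phi(M)\qquad\text{and}\qquad\frac{N_T(z)}{\ell_T}\to\frac1{\Delta^\circ(z)^2}\quad(z\in\mathcal Z_1).$$

*Sketch of the proof.* We follow a concave potential of the visit counts, which is maximal at the claimed limit. A change of policy lowers it by at most a multiple of the distance from $b_t-\Delta^\circ$ to the vectors $\partial h$. The growth of $\ell_t$ raises it by an extra amount that is at least proportional to the same distance. The second effect wins as soon as there are few enough switches per unit of $\ell_t$. See Appendix C.1. □

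### 4.2. Regret of Exploration

**Theorem 4.** *Consider PT($\varepsilon$). If $\limsup\varepsilon_t\ell_t\le a$ for a deterministic $a<\infty$, then $\sup_T\mathrm{RegExp}(T)<\infty$. If $\varepsilon_t\ell_t\to\infty$, then $\mathrm{RegExp}(T)\ge\gamma T-O(1)$.*

The first part sharpens the drift-against-noise argument of Boone & Gaujal (2023, Lemmas 6–8). The second part uses the argument of their Theorem 1. Theorems 2–4 together show that a slack chosen in advance must give up one property.

**Corollary 1.** *Fix $\kappa_1,\kappa_2$ and a deterministic slack with $t\varepsilon_t\to\infty$ and $\varepsilon_t\log t\to a\in[0,\infty]$. Consider all non-degenerate MDPs with bounded rewards.*

- *If $a<\infty$, the regret of exploration is bounded on each of them, and on some of them the regret constant almost surely fails to exist.*
- *If $a=\infty$, the regret constant is $\Phi(M)$ and the regret of exploration is linear on each of them.*

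**Choosing the slack from the data.** Let $\hat\gamma_t$ be the gap in $\langle\mu,\hat r_t\rangle$ between the two best vertices $\mu$, raised to $1/t$ if it is smaller. Set
$$\varepsilon_t:=a_1\big(P,\max\{R_{\max},2/\hat\gamma_t\}\big)\big/\ell_t .$$
The resulting rule is admissible, so $\hat\gamma_t\to\gamma$ by Lemma 1. Hence $\varepsilon_t\ell_t$ eventually lies between $a_1(P,B)$ and $a_1(P,3B)$, and Theorems 3 and 4 both apply.

**Corollary 2.** *With this slack, on every non-degenerate MDP, the regret of exploration is bounded and the regret constant is almost surely $\Phi(M)$, the least possible for an admissible rule.*

**Scope.** The results are asymptotic, and concern known kernels with the bonus of Section 2.3. We have not optimized $a_1$ or the size of the MDP in Theorem 2. That MDP has random transitions, and we do not know whether the lazy algorithm can oscillate on a deterministic one.

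## A. The Late Regime of Admissible Rules

**Conventions.** The letter $C$ denotes constants that depend only on $P$ and on an upper bound for $B$. They do not depend on $\kappa_1$, $\kappa_2$ or the episode rule. The symbols $o(\cdot)$ and $O(\cdot)$ are almost sure and may depend on everything. Inequalities are asserted for all times beyond an almost surely finite one. The $\sigma$-field $\mathcal F_t$ contains the history up to $X_t$ and $\pi_t$.

### A.1. Two Tools

**Martingales.** A sum of bounded martingale differences, of which $n$ are predictably switched on, is $o(n)+O(1)$. An eventual deterministic bound is enough, by truncation.

**Reaching.** Let $p_0$ be the $S$-th power of the least positive transition probability. Suppose that $z$ is reachable from $X_t$ under $\pi_t$. With conditional probability at least $p_0$, within $S$ steps, either $z$ is played or the episode ends. If $t=t_k$, then with probability at least $p_0$ the pair $z$ is played within $S$ steps and within the episode. Indeed, a shortest path repeats no pair, so (L) fails along it.

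Suppose now that each time of an adapted set $\mathcal T$ has conditional probability at least $p_0$ of being followed by a *marked* step within $S$ steps. Apply the martingale law along each residue class modulo $S$. Uniformly over intervals $I\subseteq[1,T]$, this gives
$$|\mathcal T\cap I|\le\frac S{p_0}\,\#\{\text{marks in }I\}+o\big(|\mathcal T\cap[1,T]|\big)+O(1).\tag{A.1}$$

### A.2. Visit Counts

A time is *bad* if $\pi_t$ is bad. It is a *transit time* if $\pi_t$ is good and $X_t\notin\mathcal S_0$. Pairs of $\mathcal Z_1$ are played only at bad times and transit times. The next lemma extends Lemma 5 of Boone & Gaujal (2023).

**Lemma 1.** *Under an admissible rule, almost surely $\hat r_t\to r$, and:*

1. *There are at most $C\ell_t$ bad or transit times before $t$.*
2. *An interval $I\subseteq[1,t]$ that meets $K(I)$ bad episodes contains at most $CK(I)+o(\ell_t)$ transit times.*
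3. *We have $\ell_t/C\le N_t(z)\le C\ell_t$ on $\mathcal Z_1$, $N_t/t\to\mu^*$, and $\tilde g_t^*\to g^*$.*

*Proof.* Episode $k$ plays each pair $z$ at most $\max\{2,N_{t_k}(z)\}$ times, so $t_{k+1}\le2t_k+2S$.

Suppose that a given non-empty set $F$ is exactly the set of pairs played finitely often. Bonuses are then of order $\sqrt{\ell_t}$ on $F$ and $o(\sqrt{\ell_t})$ elsewhere. Some invariant measure has full support, so every late $\pi^k$ has a pair of $F$ in its support. By (A.1), $F$ is played infinitely often, a contradiction. Hence $\hat r_t\to r$.

For a bad episode $k$, let $z_k$ be the least visited pair in the support of $\pi^k$. Optimality of $\pi^k$ gives $\langle\mu_{\pi^k},b_{t_k}\rangle\ge\gamma/2$, so $N_{t_k}(z_k)\le4\ell_{t_k}/\gamma^2$. During the episode, this count stays at most $8\ell_{t_k}/\gamma^2+2$. Mark the plays of $z_k$ in episode $k$. There are at most $C\ell_t$ marks before $t$, so by (A.1) there are at most $C\ell_t$ bad episodes. Marking their last steps too, we get at most $C\ell_t$ bad times.

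Call a transit time $t$ a *return* if $X_{t+1}\in\mathcal S_0$. Good policies never leave $\mathcal S_0$, so $I$ contains at most $K(I)+1$ returns. Apply (A.1) to the good episodes that start outside $\mathcal S_0$, marking returns. Apply it again to all transit times, marking also the last steps of these episodes. Taking first $I=[1,t]$ and then a general $I$ proves 1 and 2, and the upper bound in 3.

Limit points of $N_t/t$ are invariant by the martingale law, and they are supported on $\mathcal Z_0$. So they equal $\mu^*$, and $\langle\mu^*,\tilde r_t\rangle\to g^*$. By 1 and the bound on $t_{k+1}$, a good episode starts at some $s\in[t/3,t]$. Then $\tilde g_s^*=g^*+o(1)$, and testing against a measure of full support gives $b_s\le C$. Finally $b_t\le b_s\sqrt{\ell_t/\ell_s}=b_s+o(1)$, which gives the rest of 3. □

It follows that
$$\|b_{t+1}-b_t\|_\infty+\|\tilde r_{t+1}-\tilde r_t\|_\infty\le C/\ell_t.\tag{A.2}$$
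Under PT($\varepsilon$), call $t$ *checked* if an episode starts at $t$ or (L) holds at $t$. At such times $\tilde g_t(\pi_t)>\tilde g_t^*-\varepsilon_t$. Condition (L) fails at most $2S$ times per episode, so for all $t$,
$$\tilde g_t^*-\tilde g_t(\pi_t)\le\max_{t-2S\le s\le t}\varepsilon_s+C/\ell_t.\tag{A.3}$$

### A.3. Proof of Theorem 1

**Lemma 2.** *The vector $\Delta^\circ$ exists, is unique, and lies in $[1/C,C]$ on $\mathcal Z_1$. There is an invariant measure $\nu$ with $\nu=(\Delta^\circ)^{-2}$ on $\mathcal Z_1$ and $\nu\ge1$ on $\mathcal Z_0$.*

*Proof.* The rewards $r+\gamma\mathbf 1_{\mathcal Z_1}$ still have optimal gain $g^*$. A solution $h$ of their Bellman equation has $\Delta_h\ge\gamma\mathbf 1_{\mathcal Z_1}$, and $\Delta_h=0$ on $\mathcal Z_0$ because $\langle\mu^*,\Delta_h\rangle=0$. So the infimum is at most $|\mathcal Z|/\gamma$. Testing against a measure of full support bounds all feasible gaps by $C$. The objective is strictly convex in the gaps and blows up when one of them vanishes. This proves the first claim.

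The first-order condition says that the form $h\mapsto\sum_{z\in\mathcal Z_1}\Delta^\circ(z)^{-2}\partial h(z)$ vanishes whenever $\partial h=0$ on $\mathcal Z_0$. It is therefore a linear combination of the forms $h\mapsto\partial h(z)$ with $z\in\mathcal Z_0$. So $(\Delta^\circ)^{-2}$ extends to a signed vector orthogonal to every $\partial h$. Add a large multiple of $\mu^*$. □

On $\mathcal Z_1$, let $n_t:=N_t/\ell_t$ and $w_t:=\Delta^\circ\sqrt{n_t}=\Delta^\circ/b_t$. Define
$$f_t:=(b_t-\Delta^\circ)\mathbf 1_{\mathcal Z_1},\qquad \sigma_t:=-\langle\nu,f_t\rangle=\sum_{\mathcal Z_1}\frac{1-1/w_t}{\Delta^\circ}.$$
By Lemma 1, every invariant probability measure $\mu$ satisfies
$$\langle\mu,f_t\rangle=\langle\mu,\tilde r_t\rangle-g^*+o(1)\le o(1).\tag{A.4}$$
Since $w-1\ge1-1/w$, we obtain
$$\sum_{\mathcal Z_1}\sqrt{n_t}-\Phi=\sum_{\mathcal Z_1}\frac{w_t-1}{\Delta^\circ}\ge\sigma_t\ge-o(1).\tag{A.5}$$

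Write $\Delta^*-\Delta^\circ=\partial h$. This vanishes on $\mathcal Z_0$, so $h$ is constant on $\mathcal S_0$. Up to a bounded term, $\sum_{s\le t}\partial h(Z_s)$ is then a martingale that moves only when $Z_s\in\mathcal Z_1$. Hence it is $o(\ell_t)$, and
$$\frac{\mathrm{GapReg}(t)}{\ell_t}=\sum_{\mathcal Z_1}\frac{w_t^2}{\Delta^\circ}+o(1)\ge\Phi+\sum_{\mathcal Z_1}\frac{(w_t-1)^2}{\Delta^\circ}-o(1),$$
by (A.5). Theorem 1 follows from this display and Lemma 1. □

## B. Counterexamples

### B.1. Proof of Proposition 1

The states are $o,x,y$. The loop $o\to o$ pays $1$. The edges $o\to x$, $x\to y$, $y\to x$ and $y\to o$ pay $0$. The regret counts the steps not spent on the loop. Without (L), we have $\tilde g_t(\pi_t)>\tilde g_t^*-\varepsilon_t$ at all times.

Suppose that $\mathrm{Reg}(t)\le ct^{1/3}$ for all large $t$. Then the loop is played at some $s\in[t-ct^{1/3}-1,t]$, so $\tilde g_s^*\le\tilde r_s(o\to o)+\varepsilon_s=1+o(1)$. All bonuses are thus bounded, and $y\to x$ is played infinitely often.

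Take a late time $t+1$ at which $y\to x$ is played. The policy in force has recurrent class $\{x,y\}$, and $x\to y$ was played at time $t$. That play lowered the optimistic gain of $\{x,y\}$ by at least
$$\frac{\sqrt{\ell_t}}{4(ct^{1/3})^{3/2}}\ge3\varepsilon_t,$$
provided $c$ is small in terms of $\kappa_1/\alpha$. Between $s$ and $t+1$, the growth of $\ell$ adds $O(t^{-2/3})$ to each bonus, and the bonus of the loop drops by $O(t^{-2/3})$. Therefore
$$\tilde g_{t+1}(\pi_{t+1})-\tilde g_{t+1}^*\le\varepsilon_s-3\varepsilon_t+O(t^{-2/3})<-\varepsilon_{t+1},$$
a contradiction. □

### B.2. Proof of Theorem 2

The construction imitates the cyclic competition of May & Leonard (1975). Indices $i\in\{1,2,3\}$ are taken modulo 3. Fix an integer $Q\ge\max\{10^5,300\Gamma\}$ and a large number $\Omega$. Set
$$W:=Q^2,\qquad\eta:=\frac1W,\qquad(\omega_1,\omega_2,\omega_3):=\Big(\Omega,\frac\Omega Q,\frac\Omega Q\Big),$$
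$$d_i:=\frac W{\sqrt{\omega_i}},\qquad\frac{1-p_i}{p_i}:=\frac{5Q\,\omega_i}{\omega_{i+1}}.$$
There are a state $o$, three *hubs* $x_i$, and three *lanes*. Lane $i$ is a path of $W$ single-action states that leads to $x_i$.

| State | Action | Next state | Reward |
|---|---|---|---|
| $o$ | stay | $o$ | $1$ |
| $o$ | enter | a uniformly random hub | $1/3$ |
| $x_i$ | exit | $o$ | $1$ |
| $x_i$ | turn | start of lane $i$ | $1-d_i$ |
| $x_i$ | cross | $x_{i+1}$ with probability $p_i$, otherwise start of lane $i$ | $1-p_i$ |
| in lane $i$ | move on | next state of the path | $1$ |

*Loop $i$* consists of the turn at $x_i$ and lane $i$. The MDP is communicating and non-degenerate, with $\mathcal Z_0=\{\text{stay}\}$, $g^*=1$ and $h^*=0$. So $\mathrm{Reg}=\mathrm{GapReg}$.

The kernel does not depend on $\Omega$. We write $C_0$ for constants that depend on the kernel only. We choose $\Omega$ large in terms of the kernel, and then $a_0$ small in terms of the whole MDP.

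▸ **STEP 1: Routes.** Let $\bar\pi_0$ stay at $o$ and exit at every hub. Let $\bar\pi_i$ enter at $o$, turn at $x_i$, cross at $x_{i-1}$ and exit at $x_{i+1}$.

**Lemma 3.** *There is $\beta\in(0,1/2]$, depending only on the kernel, such that the following holds when all $d_i\le\beta$. Let $\pi$ be returned by the planner, and let $\mathcal R$ be a non-empty set of states closed under $\pi$. If all pairs used by $\pi$ on $\mathcal R$ have bonus at most $\beta$, then $\pi$ agrees on $\mathcal R$ with one of $\bar\pi_0,\dots,\bar\pi_3$.*

*Proof.* Otherwise, a fixed pair $(\pi,\mathcal R)$ is a counterexample along a sequence $\beta\to0$. The set $\mathcal R$ contains the recurrent class of $\pi$, so $1\le\tilde g^*\le1+\beta$. The Bellman solutions satisfy $\partial\tilde h\ge r-1-\beta$ everywhere, so their spans are bounded by communication. Also $\partial\tilde h\le r-1+\beta$ on the pairs used by $\pi$ on $\mathcal R$.

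Let $J$ be a limit point of $-\tilde h$, after normalization. Then $\partial J\le c$, with equality for $\pi$ on $\mathcal R$. Here $c$ is $2/3$ for entering, $p_i$ for crossing at $x_i$, and $0$ otherwise. Going round loop $i$ shows that $J$ has a constant value $J_i$ on it. The inequalities for exit, cross and enter become
$$J_i\le J_o,\qquad J_i\le1+J_{i+1},\qquad J_o\le\tfrac23+\tfrac13(J_1+J_2+J_3).$$
Averaging the equalities gives $\langle\mu_\pi,c\rangle=0$, so the recurrent class is $\{o\}$ or a loop. Being unichain, $\pi$ neither stays nor turns elsewhere.

Suppose that the class is $\{o\}$. Then not every hub crosses. If a hub of $\mathcal R$ crosses, there is therefore $x_j\in\mathcal R$ that crosses while $x_{j+1}$ exits. This gives $J_j=1+J_o$, which is impossible.

Suppose that the class is loop $i$, and normalize $J_i=0$. From $J_{i-1}\le1$ and $J_{i+1}\le J_o$ we get $J_o\le3/2$. If $x_{i-1}\in\mathcal R$ exits, then $o$ and all hubs are in $\mathcal R$, with $J_o=J_{i-1}\le1$ and $J_{i+1}\ge J_o$. The equality at $o$ then gives $J_o\ge2$, which is impossible. If $x_{i+1}\in\mathcal R$ crosses, then $x_{i-1}\in\mathcal R$ crosses too. So $J_{i+1}=2>J_o$, which is impossible. □

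▸ **STEP 2: Episodes are short.** Rewards are noiseless and bonuses are bounded. So over $C\ell_t$ steps, no optimistic reward increases by more than $O(1/t)$. We deduce three facts.

**(a)** *We have $\tilde g_t^*\le1+2a_0/\ell_t$.* Indeed, by Lemma 1 there is a checked time $s\in[t-C\ell_t,t]$ with a good policy in force. At that time $\tilde g_s^*\le1+b_s(\text{stay})+\varepsilon_s$.

**(b)** *Once a bad policy has played a pair of its support, (PT) holds for the rest of the episode.* That pair is in $\mathcal Z_1$, so the play lowers the optimistic gain by at least $1/(C\ell_t)$. For small $a_0$, (a) shows that this gain then stays below $1-\varepsilon_t$. The episode ends within $2S+1$ steps.

**(c)** *Until the policy has played a pair of its support, (PT) fails.* Its optimistic gain does not decrease in the meantime, while $\tilde g^*$ grows by $O(1/t)=o(\varepsilon_t)$.

Call an episode *cut* if it ends with (DT) holding at a pair of $\mathcal Z_1$. A cut doubles a count that is $O(\ell_t)$, so there are $O(\log\ell_t)$ cuts before $t$.

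Call an episode *regular* if all pairs reachable at its start have bonus at most $\beta$. An irregular episode can reach a pair with count below $\ell_t/\beta^2$. By (A.1), there are at most $C_0\ell_t$ irregular episodes. Call an episode *clean* if it is regular, starts at $o$ or at a hub, and does not start in a loop that is its own recurrent class.

We claim that episode $k$ is clean if episodes $k-2,k-1,k$ are regular and the first two are not cut. By (c), a regular uncut episode ends in its recurrent class. If that class is a loop, the episode ends by (PT), so the next class is different. Hence episode $k-1$ either has class $\{o\}$ and ends at $o$, or starts outside its loop. In the second case it enters the loop at the hub. By (L) and (b), it makes exactly two laps and ends at that hub. The claim follows.

So at most $C_0\ell_t$ episodes are unclean. Apply (A.1) to their steps that precede the first play in the support, and use (b) for the remaining steps. We obtain:
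$$\text{unclean episodes play at most }C_0\ell_t\text{ pairs of }\mathcal Z_1\text{ before time }t.\tag{B.1}$$
A *trip to $i$* is a clean episode whose class is loop $i$. Unless it is cut, it follows $\bar\pi_i$ to $x_i$ and makes two laps.

▸ **STEP 3: Thresholds.** Let $U_i$ be the number of turns at $x_i$, and $V_i\ge U_i$ the number of entries into lane $i$. Put $u_i:=U_i/\omega_i$, $v_i:=V_i/\omega_i$ and
$$\theta_i:=d_i^2\Big(\sum_{z\in\text{loop }i}N_t(z)^{-1/2}\Big)^{-2}=(1+o(1))\big(\eta u_i^{-1/2}+v_i^{-1/2}\big)^{-2}.$$
For $z$ in loop $i$, the derivative of $\theta_i$ with respect to $N_t(z)$ is
$$\theta_i^{3/2}N_t(z)^{-3/2}/d_i\le d_i^2.\tag{B.2}$$
The optimistic gain of loop $i$ is $1+\frac{d_i}{W+1}\big(\sqrt{\ell_t/\theta_i}-1\big)$. So (a) gives
$$\theta_i\ge\ell_t-Ca_0,\qquad v_i\ge(1+\eta)\ell_t,\qquad u_i\ge\tfrac12\eta^2\ell_t.\tag{B.3}$$
A policy that turns at $x_i$ has loop $i$ as its class, so it is chosen only when $\theta_i\le\ell_t$. By (b) and (B.2), $\theta_i\le\ell_t+O(1)$ just after any turn at $x_i$. Since $2/\sqrt5<1$, at that moment
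$$u_i\le5\eta^2\ell_t\quad\text{or}\quad v_i\le5\ell_t.\tag{B.4}$$

▸ **STEP 4: Traffic.** Let $E_i$ count the trips to $i$, and $Y_i$ the successful crossings into $x_i$. A trip to $i$ contains at most one such crossing. During these trips, entering lands on $x_i$ and on $x_{i-1}$ equally often, up to $o(\ell_t)$. Each landing on $x_{i-1}$ leads to a successful crossing, unless the trip is cut. Each trip lands on $\{x_{i-1},x_i\}$ at most once, and entering does so with probability $2/3$. By (B.1), up to errors of at most $C_0\ell_t$,
$$U_i=2E_i,\qquad \tfrac12E_i\le Y_i\le E_i,\qquad \tfrac23N_t(\text{enter})\le E_1+E_2+E_3.$$
By (B.3), these errors are an arbitrarily small fraction of $\min_iU_i$ when $\Omega$ is large. The law of large numbers also gives, up to $o(\ell_t)$,
$$V_i-U_i=\frac{1-p_i}{p_i}\,Y_{i+1},\qquad p_iN_t(x_i,\text{cross})=Y_{i+1}.$$
Therefore
$$Qu_{i+1}\le v_i-u_i\le3Qu_{i+1},\qquad \tfrac15U_1\le\mathrm{Reg}(t)\le2(U_1+U_2+U_3).\tag{B.5}$$

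Let $u_i(s)$ be the value of $u_i$ at the last time $t$ with $\ell_t\le s$. By (B.3)–(B.5), for all large $s$:

- **(P1)** $u_i(s)+3Qu_{i+1}(s)\ge s$.
- **(P2)** If $u_i$ jumps at $s$, then $u_i(s)\le5\eta^2s$ or $u_i(s)+Qu_{i+1}(s)\le5s$.

In particular $u_i(s)\le5s$. Since $15Q\eta^2\le1/2$, (P2) also implies:

- **(P3)** If $Qu_{i+1}(s)>5s$ on $(s_0,s_1]$, then $3Qu_i(s)\le\max\{3Qu_i(s_0),s/2\}$ on $(s_0,s_1]$.

▸ **STEP 5: Some loop dominates.** We show that $\max_iu_i(s)>s/7$ for arbitrarily large $s$. Suppose not. Then (P1) gives $u_i\ge\ell_t/(4Q)$ for all $i$. By (B.2), one lap during a trip to $i$ raises $\theta_i$ by at most
$$\frac{1+o(1)}{\omega_i}\,\ell_t^{3/2}\big(\eta u_i^{-3/2}+v_i^{-3/2}\big)\le\frac{8Q^{-1/2}+1+o(1)}{\omega_i}\le\frac2{\omega_i}.$$
Let $\theta:=\min_i\theta_i$. A trip to $i$ starts with $\theta_i\le\ell_t\le\theta+Ca_0$, and it touches loop $i$ only during its laps. So it raises $\theta$ by at most $Ca_0$ plus twice the increase of $u_i$. Clean good episodes touch no loop. Unclean episodes raise $\theta$ by at most $C_0\ell_t\max_id_i^2$ in total, by (B.1) and (B.2). There are at most $C\ell_t$ trips, hence
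$$\ell_t-Ca_0\le\theta\le\Big(\tfrac67+Ca_0+C_0\max_id_i^2\Big)\ell_t+O(1).$$
This is false when $\Omega$ is large and $a_0$ is small.

▸ **STEP 6: The dominance rotates.** Suppose that $u_i(s_0)\ge s_0/7$ with $s_0$ large. Moving $s_0$ back, we may assume that $u_i$ jumps at $s_0$. Then $Qu_{i+1}(s_0)\le5s_0$ by (P2). Set
$$s_1:=\max\{s_0,\ Qu_{i+2}(s_0)/6\}.$$
On $(s_0,s_1]$ we have $Qu_{i+2}(s)>5s$, so (P3) gives $3Qu_{i+1}(s)\le\max\{15s_0,s/2\}$. By (P1), $u_i(s)\ge s/2$ whenever $30s_0\le s\le s_1$. By monotonicity, $u_i(s)\ge s/210$ on $[s_0,s_1]$, and then $u_i(s)\ge s/7560$ on $[s_0,36s_1]$.

So $Qu_i(s)>5s$ on the latter interval. Applying (P3) to the index $i+2$ gives $3Qu_{i+2}(36s_1)\le18s_1$. By (P1), $u_{i+1}(s)\ge s/2$ at $s=36s_1$. Starting from STEP 5 and iterating, we find that $u_1(s)\ge s/2$ for arbitrarily large $s$.

We also have $Qu_1(s)\le5s$ for arbitrarily large $s$. Otherwise (P3) gives $3Qu_3(s)\le s/2$ eventually. Then (P1) gives $u_2(s)\ge s/2$, and (P3) gives $3Qu_1(s)\le s/2$ eventually, a contradiction.

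With (B.5) and $u_2(s),u_3(s)\le5s$, we conclude that
$$\limsup_{t\to\infty}\frac{\mathrm{Reg}(t)}{\ell_t}\ge\frac\Omega{10},\qquad\liminf_{t\to\infty}\frac{\mathrm{Reg}(t)}{\ell_t}\le\frac{30\,\Omega}Q.$$
The lower limit is positive by Theorem 1. Finally, a run with parameters $(Rr,\ell_t,\varepsilon_t)$ is the same as a run with $(r,\ell_t/R^2,\varepsilon_t/R)$. This proves the last claim of Theorem 2. □

## C. Analysis of the Logarithmic Slack

### C.1. Proof of Theorem 3

▸ **STEP 1: Episode lengths.** An episode ended by (DT) lasts at least $\ell_{t_k}/C$ steps. An episode ended by (PT) has $\varepsilon_{t_{k+1}}\le2\|\tilde r_{t_{k+1}}-\tilde r_{t_k}\|_\infty$. By (A.2), all late episodes therefore last at least $m:=a_1/C$ steps. Moreover, by (A.3), (A.4) and Lemma 1,
$$\langle\mu_{\pi_t},f_t\rangle\to0.\tag{C.1}$$

▸ **STEP 2: The potential.** We use a potential of the kind introduced for traffic equilibria by Beckmann et al. (1956):
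$$\Psi_t:=\sum_{\mathcal Z_1}\big(2\sqrt{\ell_tN_t}-\Delta^\circ N_t\big)=\ell_t\Big(\Phi-\sum_{\mathcal Z_1}\frac{(w_t-1)^2}{\Delta^\circ}\Big).$$
By Theorem 1, it suffices to prove that $\Psi_T\ge(\Phi-o(1))\ell_T$.

A play of $z\in\mathcal Z_1$ adds $f_t(z)+o(1)$ to $\Psi$. The increase of $\ell$ then adds at least $(\ell_{t+1}-\ell_t)\sum_{\mathcal Z_1}\sqrt{n_{t+1}}$. Write $\sigma_t^+:=\max\{\sigma_t,0\}$. By (A.5),
$$\Psi_T\ge\Phi\ell_T+\sum_{t<T}\sigma_t^+(\ell_{t+1}-\ell_t)+\sum_{t<T}f_t(Z_t)-o(\ell_T).\tag{C.2}$$

▸ **STEP 3: A switch costs at most $C\sigma_t^+$.** Let $\mathcal E$ be the space of vectors that vanish on $\mathcal Z_0$. Let $\mathcal E_0$ be its subspace orthogonal to all the $\mu_\pi$. Some invariant measure has full support, so the $\mu_\pi$ span the orthogonal complement of the range of $\partial$. Hence $\mathcal E_0=\{\partial h:h=0\text{ on }\mathcal S_0\}$.

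Decompose $f_t=\partial h_t+e_t$, with $h_t=0$ on $\mathcal S_0$ and $e_t\in\mathcal E$ orthogonal to $\mathcal E_0$. Both $h_t$ and $e_t$ are linear in $f_t$. So they are bounded and change by $o(1)$ per step.

The vector $\nu-\mu_\pi/C$ is a non-negative invariant measure. Applying (A.4) to it and to $\mu_\pi$ gives $|\langle\mu_\pi,f_t\rangle|\le C\sigma_t^++o(1)$. On the orthogonal complement of $\mathcal E_0$ in $\mathcal E$, the map $\max_\pi|\langle\mu_\pi,\cdot\rangle|$ is a norm. Therefore
$$\|e_t\|_\infty\le C\sigma_t^++o(1).\tag{C.3}$$

For the first component, write
$$\partial h_t(Z_t)=\big[h_t(X_t)-h_{t+1}(X_{t+1})\big]+(h_{t+1}-h_t)(X_{t+1})+\big[h_t(X_{t+1})-P(Z_t)h_t\big].\tag{C.4}$$
The first term telescopes. The second is $o(1)$ and the third is a martingale difference, and both vanish unless $Z_t\in\mathcal Z_1$. So $\sum_{t<T}\partial h_t(Z_t)=o(\ell_T)$.

For the second component, Poisson's equation gives linear maps $G_\pi$ such that
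$$e_t(Z_t)=\langle\mu_{\pi_t},f_t\rangle+\partial(G_{\pi_t}e_t)(Z_t).$$
Sum over bad times, using (C.1), and using (C.4) with $G_{\pi^k}e_t$ inside each bad episode $k$. Up to $o(\ell_T)$, only two boundary terms per episode remain, each of size at most $C\|e_t\|_\infty$. A transit time contributes at least $-\|e_t\|_\infty$, and the other times contribute $0$.

Let $\mathcal T$ consist of the transit times and of the first and last times of bad episodes. By (C.3),
$$\sum_{t<T}f_t(Z_t)\ge-C\sum_{t\in\mathcal T,\,t<T}\sigma_t^+-o(\ell_T).\tag{C.5}$$

▸ **STEP 4: Switches are locally sparse.** Fix $\delta\in(0,1)$ and a block $I:=\{t:\lambda\le\ell_t<(1+\delta)\lambda\}$ with $\lambda$ large. Let $\pi$ be a bad policy that is in force at $T_\pi>0$ times of $I$. Let $t'$ be the first time of $I$, and $t''$ the last time of $I$ at which $\pi$ is in force.

By (A.4) and (C.1), $\langle\mu_\pi,f_{t'}-f_{t''}\rangle\le o(1)$. By Lemma 1, each $z\in\mathcal Z_1$ satisfies
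$$f_{t'}(z)-f_{t''}(z)\ge\frac{N_{t''}(z)-N_{t'}(z)}{C\lambda}-C\delta.$$
So a pair of $\mathcal Z_1$ in the support of $\pi$ is played at most $C\delta\lambda+o(\lambda)$ times in $[t',t'']$. Mark these plays and the last steps of the episodes of $\pi$. Then (A.1) gives
$$T_\pi\le C\delta\lambda+CT_\pi/m+o(\lambda).$$
For $m\ge2C$, this yields $T_\pi\le C\delta\lambda+o(\lambda)$. Summing over $\pi$ and using part 2 of Lemma 1,
$$|\mathcal T\cap I|\le C\delta\lambda/m+o(\lambda).$$
It also follows that $n_t$, and hence $\sigma_t$, varies by at most $C\delta+o(1)$ on $I$.

▸ **STEP 5: Conclusion.** By STEP 4,
$$\sum_{t\in\mathcal T\cap I}\sigma_t^+\le\frac Cm\sum_{t\in I}\sigma_t^+(\ell_{t+1}-\ell_t)+C\delta^2\lambda+o(\lambda).$$
Sum over $\lambda=(1+\delta)^j$. The last, incomplete block costs at most $C\delta\ell_T$. Combining with (C.2) and (C.5),
$$\Psi_T\ge(\Phi-C\delta)\ell_T+\Big(1-\frac Cm\Big)\sum_{t<T}\sigma_t^+(\ell_{t+1}-\ell_t)-o(\ell_T).$$
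The constants do not depend on $\delta$. Choose $a_1(P,B)$ large enough for STEP 4 to apply and for $m\ge C$ to hold here. Then let $\delta\to0$. □

### C.2. Proof of Theorem 4

By Lemma 1 there are infinitely many good and bad episodes, so every $\tau_n$ is finite.

If $\varepsilon_t\ell_t\to\infty$, STEP 1 above shows that episode lengths tend to infinity. With probability tending to one, the bad policy chosen at $\tau_n$ is kept for $T$ steps. Following a bad policy for $T$ steps has expected regret at least $\gamma T-C$. This proves the second claim.

Now assume that $\limsup\varepsilon_t\ell_t\le a$, and let $C$ depend on $a$ too. Fix $T$, put $\tau:=\tau_n$, and let $n\to\infty$. By Lemma 1, there is a constant $c>0$ such that $b_t\ge2c$ on $\mathcal Z_1$. For $z\in\mathcal Z_1$, let $R_{z,1},R_{z,2},\dots$ be the rewards drawn from $z$ from time $\tau$ on. Set
$$H:=\max_{z\in\mathcal Z_1}\ \sup_{j\ge0}\ \sum_{i\le j}\Big(R_{z,i}-r(z)-\frac c2\Big).$$
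By Hoeffding's inequality, $\mathbb E[H]\le C$, uniformly in $n$ and $T$.

Let $t\in[\tau,\tau+T)$ and $j_z:=N_t(z)-N_\tau(z)$. Expanding the empirical mean and the bonus to first order gives
$$\ell_\tau\big(\tilde r_t(z)-\tilde r_\tau(z)\big)\le\frac{H-cj_z/2}{n_\tau(z)}+o(1)\qquad(z\in\mathcal Z_1).\tag{C.6}$$
On $\mathcal Z_0$, the left-hand side is $o(1)$.

The policy $\pi_{\tau-1}$ is good, so (A.2) and (A.3) give $\tilde g_\tau^*\le\langle\mu^*,\tilde r_\tau\rangle+C/\ell_\tau$. If a bad policy $\pi$ is in force at $t$, then (A.3) gives $\tilde g_t(\pi)\ge\langle\mu^*,\tilde r_t\rangle-C/\ell_\tau$. Hence $\ell_\tau(\tilde g_t(\pi)-\tilde g_\tau(\pi))\ge-C$. By (C.6), $j_z\le C(1+H)$ for every $z\in\mathcal Z_1$ in the support of $\pi$.

Mark the steps at which a bad policy plays a pair of $\mathcal Z_1$ from its own support. Almost surely, for large $n$, the window $[\tau,\tau+T)$ contains at most $C(1+H)$ marks. It never contains more than $T$. So the expected number of marks has upper limit at most $C$ as $n\to\infty$.

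In expectation, (A.1) holds on this window with an additive constant in place of its error terms. As in the proof of Lemma 1, it bounds by $C$ the expected number of bad episodes, then of bad times, then of transit times. The expected regret over the window is at most $\mathrm{sp}(h^*)$ plus $\max_z\Delta^*(z)$ times the expected number of bad or transit times. Hence $\mathrm{RegExp}(T)\le C$ for every $T$. □
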